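# A Short Proof of Optimal Recourse for Dynamic Consistent $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

How much structure does an algorithm need in order to keep a constant-factor $k$-center solution while exchanging at most one center per insertion or deletion? Forster and Skarlatos [SODA '25] showed that this optimal recourse is achievable deterministically, with approximation ratio $50$. Their proof follows three kinds of clusters through merges, reassignments, and changes of radius.

We give a short, self-contained proof in which no radius changes and no clusters are merged. It consists of one augmenting-path step, one induction over distance scales, and a stable sort. It also proves more: a single ordering of the points can be maintained so that, for every $k$, its first $k$ points are a $49$-approximate solution with worst-case recourse $1$. A separate short application of the same augmenting-path step recovers the $O(|P|\cdot k)$ update time of Forster and Skarlatos for a single value of $k$.

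## 1 Introduction

The *$k$-center problem* asks for $k$ centers in a finite point set $P$ of a metric space, minimizing the largest distance from a point to its nearest center. In the *fully dynamic* setting, an adversary inserts and deletes points one at a time. A *consistent* algorithm must keep a good solution while rarely altering it, and its *recourse* is the number of centers it exchanges in an update. A deleted center has to be replaced, so a worst-case recourse of $1$ is the best possible.

### 1.1 Related Work

The static problem has classical $2$-approximation algorithms [Gon85, HS86]. The study of consistent clustering began with Lattanzi and Vassilvitskii [LV17], who considered insertions only; see also [CCFM97, FLNS21, GS26b] for that setting.

For the fully dynamic problem, Łącki ⓡ Haeupler ⓡ Grunau ⓡ Rozhoň ⓡ Jayaram [ŁHGRJ24] obtained a deterministic $24$-approximation with recourse $1$ per insertion and $2$ per deletion. Their algorithm ranks the points and serves all values of $k$ at once. Forster and Skarlatos then reached the optimal recourse for a given $k$.

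**Theorem 1.1 ([FS25]).** *For every $k\ge1$ and every metric space, a deterministic algorithm maintains, under point insertions and deletions, a $50$-approximate set $S\subseteq P$ of $k$ centers with worst-case recourse at most $1$.*

Their update time is $O(|P|\cdot k)$. Grilnberger and Skarlatos [GS26a] modified the same algorithm to run in $O(|P|\log|P|)$ time. Bhattacharya, Costa, Farokhnejad, Lattanzi, and Parotsidis [BCFLP25] gave a simple algorithm based on nested maximal independent sets. It is randomized, and its recourse is constant in expectation against an oblivious adversary.

**Motivation and Question.** The algorithm behind Theorem 1.1 keeps exactly $k$ clusters and one radius that follows the optimum. It must therefore merge clusters and move the radius in both directions, while also replacing deleted centers. Most of its analysis controls how these actions interact.

> *Does optimal recourse have a short proof that avoids these interactions?*

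### 1.2 Our Contributions

We give such a proof, for a stronger statement.

**Theorem 1.2.** *For every metric space, a deterministic algorithm maintains an ordering of $P$ under point insertions and deletions such that, for every $k\ge1$, the set $S$ of the first $\min(k,|P|)$ points has the following properties.*

- *$S$ is a $49$-approximate $k$-center solution.*
- *In each update, at most one point enters $S$ and at most one point leaves $S$.*

*The update time is polynomial in $|P|$, with no assumption on the aspect ratio.*

Fixing $k$ gives Theorem 1.1. To our knowledge, recourse $1$ for all prefixes of one ordering was not known before.

**Comparison between Theorem 1.1 and Theorem 1.2.** We run one small structure for each power of $7$, with a fixed radius and no limit on its size. This removes the regular, extended, and zombie states of [FS25], the merging rule, and the operations that raise and lower the radius. Insertions and deletions are handled by the same step, and $k$ is used only when the answer is read off.

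Several ingredients come from earlier work.

- Our Repair Operation abstracts the shifting sequence and the Reassigning Operation of [FS25], and our anchors correspond to their most recent non-zombie centers. The underlying dichotomy is that of the alternating-path proof of Hall's theorem.
- Nested nets are standard [KL04], and both [ŁHGRJ24] and [BCFLP25] output the top $k$ points of a hierarchy.
- Using one structure for the lower bound and another for the output follows the geometric and smooth ranks of [ŁHGRJ24].

The new part is the reduction to independent fixed-radius problems with no loss in recourse. It links the scales by a single rule and needs no leveled forest.

The algorithm of Theorem 1.2 is slower than that of [FS25]. To match their update time as well, we apply the Repair Operation a second time.

**Theorem 1.3.** *For a given $k$, Theorem 1.1 holds with approximation ratio $48$ and worst-case update time $O(|P|\cdot k)$.*

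### 1.3 Structure of the Paper

Section 2 explains the ideas and Section 3 fixes notation. Section 4 contains the whole proof of Theorem 1.2, and hence of Theorem 1.1. Section 5 proves Theorem 1.3 and is needed only for the faster update time. No earlier result is used without proof.

## 2 Technical Overview

### 2.1 State of the Algorithm

For a fixed radius $r$, we want a set of *pivots* that are more than $r$ apart and cover $P$ within distance $O(r)$. A maximal such set is too rigid, because deleting one pivot can force many additions. Instead, each pivot owns a ball of radius $r$ around a nearby *anchor*, and these balls cover $P$. An anchor may be a point that has since been deleted.

### 2.2 Point Updates

An update creates at most one ball without an owner: the ball of a deleted pivot, or a ball around an inserted point. We search for an augmenting path from this ball. If there is one, adding a single pivot gives every ball an owner. If there is none, the pivots we reached cover all the points we reached, and the extra ball can be dropped.

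Pivots of different radii are unrelated. To connect them, each pivot picks a nearby *representative* among the representatives of the next smaller radius, and keeps it for as long as possible. The representatives form nested *layers*, each of which gains and loses at most one point per update.

### 2.3 Approximation Ratio

The output lies between two consecutive layers. The smaller layer bounds its cost from above. The larger layer has more than $k$ points, so its pivots bound the optimum from below.

## 3 Preliminaries

Let $(\mathcal X,\operatorname{dist})$ be the metric space, and let $B(x,r)$ be the closed ball of radius $r$ around $x$. For a finite set $T$, let $\operatorname{dist}(x,T)=\min_{y\in T}\operatorname{dist}(x,y)$, and write

$$
\operatorname{cost}(T)=\max_{x\in P}\operatorname{dist}(x,T),\qquad
\operatorname{sep}(T)=\min_{x,y\in T,\ x\ne y}\operatorname{dist}(x,y).
$$

An empty minimum is $\infty$. The optimal radius $R^*$ is the least cost of a set of at most $k$ points of $P$.

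When we compare the states before and after an update, a prime marks the later one, as in $P'$ and $S'$. Unspecified choices are made by order of arrival. In time bounds, evaluating a distance or its rounded logarithm counts as one operation.

We use the standard packing bound [Gon85, HS86].

**Lemma 3.1.** *If $T\subseteq P$ and $|T|>k$, then $\operatorname{sep}(T)\le 2R^*$.*

*Proof.* Two points of $T$ are within $R^*$ of the same optimal center. ∎

## 4 Fully Dynamic Consistent $k$-Center Clustering

This section proves Theorem 1.2. The algorithm has a *level* for each $j\in\mathbb Z$, with radius $r_j=7^j$. Lemma 4.6 shows that only polynomially many levels need to be stored.

Level $j$ holds a set $N_j\subseteq P$ of *pivots*. Each pivot $c\in N_j$ has an *anchor* $a_j(c)\in\mathcal X$ and a *representative* in $P$. The *layer* $L_j$ is the set of representatives of level $j$. Every level satisfies three invariants.

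- **Invariant 1:** $\operatorname{sep}(N_j)>r_j$.
- **Invariant 2:** Each $c\in N_j$ has $\operatorname{dist}(c,a_j(c))\le 2r_j$, and the balls $B(a_j(c),r_j)$ cover $P$.
- **Invariant 3:** The representative of each $c\in N_j$ lies in $L_{j-1}\cap B(c,r_j/2)$.

**Observation 4.1.** *If level $j$ satisfies the invariants, then each ball $B(c,r_j/2)$ with $c\in N_j$ contains exactly one point of $L_j$, and*

$$
L_j\subseteq L_{j-1},\qquad |L_j|=|N_j|,\qquad \operatorname{cost}(L_j)\le r_{j+1}/2 .
$$

*Proof.* These balls are disjoint by Invariant 1, and each contains the representative of its pivot. Invariant 2 gives $\operatorname{cost}(N_j)\le3r_j$, so $\operatorname{cost}(L_j)\le 3r_j+r_j/2=r_{j+1}/2$. ∎

In particular, $L_j=P$ when $r_{j+1}<\operatorname{sep}(P)$, and $|L_j|\le1$ when $r_j$ is at least the diameter of $P$.

The *rank* of $x\in P$ is $\sup\{j:x\in L_j\}\in\mathbb Z\cup\{\infty\}$. The maintained ordering lists $P$ by non-increasing rank, so every layer is a prefix of it.

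### 4.1 Fully Dynamic Algorithm

#### 4.1.1 Preprocessing Phase

Start with all sets empty, and insert the initial points one at a time.

#### 4.1.2 Point Updates

The algorithm has one subroutine. We state it for two radii $0<r\le\rho$, although this section uses only $\rho=r$.

**Repair Operation.** The input consists of finite sets $Q$ and $N$, an anchor $a(c)$ within distance $\rho+r$ of each $c\in N$, and one extra anchor $b$. The balls of radius $\rho$ around all these anchors must cover $Q$.

Introduce a dummy vertex $\star$ with $a(\star)=b$. Partition $Q$ into possibly empty sets $Q_u\subseteq B(a(u),\rho)$, for $u\in N\cup\{\star\}$. Draw an arc from $u$ to $c\in N$ whenever $\operatorname{dist}(c,Q_u)\le r$. Let $T$ be the set of vertices reachable from $\star$, including $\star$.

- **C1.** Suppose that some $u\in T$ has a point $x\in Q_u$ with $\operatorname{dist}(x,N)>r$. Take a simple path $\star=u_0,\dots,u_m=u$, and put $u_{m+1}=x$. Add $x$ to $N$. Simultaneously for $0\le i\le m$, pass the anchor of $u_i$ to $u_{i+1}$.
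- **C2.** Otherwise, discard $b$ and set $a(c):=c$ for every $c\in T\setminus\{\star\}$.

**Processing an update.** When a point $p$ is inserted or deleted, perform three steps.

1. *Pivots.* Treat each level $j$ independently. If $p$ is deleted and $p\notin N_j$, do nothing. If $p$ is deleted and $p\in N_j$, put $b=a_j(p)$ and remove $p$ from $N_j$. If $p$ is inserted, put $b=p$. In the last two cases, repair $N_j$ with extra anchor $b$, with $Q=P'$, and with $\rho=r=r_j$.

2. *Representatives.* Choose $j_0$ with $r_{j_0+1}<\operatorname{sep}(P\cup P')$. On the levels $j\le j_0$, every pivot represents itself. Process the other levels upwards. A pivot of $N'_j$ keeps its representative if it has one and that point is still in $L'_{j-1}$. Otherwise it takes a nearest point of $L'_{j-1}$.

3. *Ordering.* Append $p$ to the ordering if it was inserted, and remove it if it was deleted. Then sort stably by non-increasing new rank, so that points of equal rank keep their relative order.

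### 4.2 Analysis of the Fully Dynamic Algorithm

#### 4.2.1 Proof of the Invariants

**Lemma 4.2.** *After the Repair Operation, every $c\in N$ is within $\rho+r$ of its anchor, and the balls $B(a(c),\rho)$ with $c\in N$ cover $Q$. The set $N$ is unchanged, or it gains one point of $Q$ at distance more than $r$ from its other points.*

*Proof.* In case C1 the anchors, including $b$, only change owners, so their balls still cover $Q$. Each $u_{i+1}$ is within $r$ of $Q_{u_i}$, and hence within $\rho+r$ of the anchor it receives.

In case C2, consider $x\in Q_u$. If $u\notin T$, then the ball of $u$ is unchanged and contains $x$. If $u\in T$, then some $c\in N$ is within $r$ of $x$, because C1 does not apply. The arc from $u$ to $c$ shows that $c\in T$. Thus $c$ is now its own anchor, and its ball contains $x$.

The last assertion is immediate from the two cases. ∎

**Lemma 4.3.** *Every update preserves the three invariants.*

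*Proof.* In Step 1, the ball around $b$ and the balls of the remaining pivots cover $P'$. Lemma 4.2 therefore gives Invariants 1 and 2.

For $j\le j_0$, Invariant 2 and $3r_j<\operatorname{sep}(P')$ force $N'_j=P'$. Hence $L'_j=P'$ and Invariant 3 holds. For $j>j_0$ we use induction. By Observation 4.1 for level $j-1$, every point of $P'$ is within $r_j/2$ of $L'_{j-1}$. So every newly chosen representative satisfies Invariant 3, as does every retained one. ∎

#### 4.2.2 Proof of the Recourse Bound

**Lemma 4.4.** *In an update, every layer loses at most one point and gains at most one point.*

*Proof.* We use induction on $j$. For $j\le j_0$ we have $L_j=P$ and $L'_j=P'$.

Suppose that $p$ is inserted. No pivot is removed, so by induction no representative is replaced and no layer loses a point. Each level has at most one new pivot, so its layer gains at most one point.

Suppose that $p$ is deleted. We show that *$L_j$ loses at most one point, and any lost point lies in $B(p,r_j/2)$.* This holds for $j\le j_0$. For $j>j_0$, a point can leave $L_j$ only if it represents $p$ or leaves $L_{j-1}$.

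- If $p\notin N_j$, only the second reason is possible, and the claim is inherited from level $j-1$.
- If $p\in N_j$, either reason places the point in $B(p,r_j/2)$. By Observation 4.1, this ball contains only one point of $L_j$.

Finally, a deletion never increases $|N_j|=|L_j|$, so the layer gains no more points than it loses. ∎

Now fix $k$, and let $S$ be the set of the first $\min(k,|P|)$ points of the ordering.

**Lemma 4.5.** *In an update, $|S'\setminus S|\le1$ and $|S\setminus S'|\le1$.*

*Proof.* If $P$ or $P'$ has fewer than $k$ points, then $S=P$ and $S'=P'$. So assume $|S|=|S'|=k$. The two differences then have equal size, and it suffices to bound one.

For every $i$, the sets $L_i$ and $S$ are prefixes of the old ordering, so one contains the other. Lemma 4.4 gives

$$
\min\bigl(|L'_i\setminus S|,\ |S\setminus L'_i|\bigr)\le1 .
$$

Choose $j$ with $|L'_{j+1}|\le k\le|L'_j|$. Since $|L'_i\setminus S|-|S\setminus L'_i|=|L'_i|-k$, we obtain

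$$
|L'_{j+1}\setminus S|\le1\qquad\text{and}\qquad|S\setminus L'_j|\le1 .
$$

The set $S'$ consists of $L'_{j+1}$ and an initial segment of the block $L'_j\setminus L'_{j+1}$. The stable sort puts the points of $S$ first within this block. If the segment contains only points of $S$, then $S'\setminus S\subseteq L'_{j+1}\setminus S$. Otherwise it contains every point of $S$ in the block, and $S\setminus S'\subseteq S\setminus L'_j$. ∎

#### 4.2.3 Analysis of the Update Time and Finishing the Proof of Theorem 1.2

**Lemma 4.6.** *An update can be carried out with $O(n^4)$ operations, where $n=|P\cup P'|$.*

*Proof.* Call level $j$ *idle* if no distance between points of $P$ lies in $(r_{j-1},r_{j+1}]$. In that case $P$ splits into groups of diameter at most $r_{j-1}$ that are more than $r_{j+1}$ apart. By Observation 4.1, $L_j$ meets every group. By Invariant 1, $N_{j-1}$ has at most one point per group. As $L_j\subseteq L_{j-1}$ and $|L_{j-1}|=|N_{j-1}|$, it follows that $L_j=L_{j-1}$ and that this set has exactly one point per group.

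After each update we may therefore put $N_j:=L_j$ on every idle level, with each pivot as its own anchor and representative. This preserves the invariants and all layers, so the preceding lemmas still apply. An idle level now needs no storage: it is determined by the layer of the nearest non-idle level below it, or by $P$ if there is none.

An update only has to process the levels that are non-idle before or after it. Each distance accounts for two such levels, so there are fewer than $n^2$. Each takes $O(n^2)$ operations, and the ranks can be read off from these levels. ∎

*Proof of Theorem 1.2.* Lemmas 4.5 and 4.6 give the recourse and the update time. If $|P|\le k$, then $S=P$ is optimal. Otherwise, let $j$ be the largest level with $|L_j|>k$. Then $|N_j|>k$, so $r_j<2R^*$ by Invariant 1 and Lemma 3.1. The prefix $L_{j+1}$ has at most $k$ points and is therefore contained in $S$. By Observation 4.1,

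$$
\operatorname{cost}(S)\le\operatorname{cost}(L_{j+1})\le\frac{r_{j+2}}{2}=\frac{49\,r_j}{2}<49R^* . \qquad ∎
$$

**Remark.** The Repair Operation uses the positions of the anchors only to form the sets $Q_u$. These sets can be carried over between updates: a point stays with its anchor, or moves as in the proof of case C2. Hence no distance to a deleted point ever has to be evaluated.

## 5 Faster Updates for a Single Value of $k$

We now prove Theorem 1.3, using only Lemmas 3.1 and 4.2. The algorithm is a reduced form of the one in [FS25]. The isolation condition and the rule for removing a center are adapted from that paper, and merging nearby centers in phases goes back to [CCFM97].

For $k=1$, any point is a $2$-approximation and can be kept until it is deleted. While $|P|<k$, we output $S=P$. Assume from now on that $|P|\ge k\ge2$.

The algorithm stores the centers $S$, a number $\sigma>0$, and an anchor $a(c)$ for each $c\in S$. A center is *isolated* if no other center is within $4\sigma$ of it. Order the points by arrival. The *ball of $c$* is $B(a(c),6\sigma)$ if an earlier center is within $4\sigma$ of $c$, and $B(a(c),10\sigma)$ otherwise.

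- **Invariant A:** $\operatorname{sep}(S)\ge\sigma$.
- **Invariant B:** Each center has $\operatorname{dist}(c,a(c))\le14\sigma$, and $a(c)=c$ unless $c$ is isolated.
- **Invariant C:** The balls of the centers cover $P$.

To *reset* is to put $\sigma:=\operatorname{sep}(S)$ and $a(c):=c$ for all $c\in S$. A reset establishes the invariants whenever $\operatorname{cost}(S)\le6\operatorname{sep}(S)$.

### 5.1 Algorithm

**Preprocessing Phase.** Start with any point, add a farthest point until there are $k$ centers [Gon85], and reset. Do the same whenever $|P|$ grows from $k-1$ to $k$, which gives $S=P$.

**Point Updates.** Deleting a non-center requires no action. Any other update, at a point $p$, is processed as follows.

1. If $p$ is inserted, put $b=p$. If $p$ is deleted, put $b=a(p)$ and remove $p$ from $S$.
2. Let $N$ be the set of isolated centers, and let $Q$ consist of the current points outside the balls of the non-isolated centers. Repair $N$ with extra anchor $b$, with $r=4\sigma$, and with $\rho=10\sigma$. If $N$ gains a point, add it to $S$.
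3. If $|S|=k-1$, add a farthest point $y$ with $a(y)=y$. If $y$ is not isolated, reset.
4. If $|S|=k+1$, first reset if all centers are isolated. Then let $c$ be the earliest non-isolated center, and remove one other center $z$ within $4\sigma$ of $c$.

### 5.2 Analysis

**Lemma 5.1.** *Invariants A–C hold after preprocessing and after every update.*

*Proof.* In preprocessing, the distance of each new center from its predecessors is at least the final cost. Thus $\operatorname{cost}(S)\le\operatorname{sep}(S)$, and the reset is valid.

Removing a center preserves Invariants A and B and shrinks no remaining ball. So the input to the repair in Step 2 is valid. A point added there is more than $4\sigma$ from $N$. It lies in $Q$, so it is also more than $6\sigma$ from every non-isolated center. It is therefore isolated and changes the status of no other center. By Lemma 4.2, all invariants hold after Step 2.

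In Step 3, adding an isolated $y$ preserves the invariants. If $y$ is not isolated, its distance $d$ from the other centers is at most $4\sigma$. The enlarged set has cost at most $d$ and separation at least $\min(\sigma,d)\ge d/4$, so the reset is valid.

In Step 4, if all centers are isolated, then $\operatorname{cost}(S)\le14\sigma+10\sigma<6\operatorname{sep}(S)$. The reset is valid, and it makes a closest pair non-isolated. Hence $c$ and $z$ exist, and both are their own anchors. By the choice of $c$, every other center within $4\sigma$ of $c$ is later than $c$. So the ball of $c$ is $B(c,10\sigma)$ and the ball of $z$ is $B(z,6\sigma)$. The first contains the second, and removing $z$ preserves the invariants. ∎

*Proof of Theorem 1.3.* An update adds at most one center and ends with $|S|=k$, so its recourse is at most $1$. Each step, including the graph search of the repair, takes $O(|P|\cdot k)$ operations.

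The invariants give $\operatorname{cost}(S)\le24\sigma\le24\operatorname{sep}(S)$. If $S\ne P$, let $y$ be a point farthest from $S$. By Lemma 3.1,

$$
2R^*\ge\operatorname{sep}(S\cup\{y\})=\min\bigl(\operatorname{sep}(S),\operatorname{cost}(S)\bigr)\ge\operatorname{cost}(S)/24 . \qquad ∎
$$
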